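\documentclass[11pt]{amsart}
\usepackage{fullpage}
\usepackage{hyperref}
\usepackage{amssymb, amsmath, amsfonts}
\usepackage{enumerate}

\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}[thm]{Proposition}
\numberwithin{equation}{section}
\theoremstyle{definition}
\newtheorem{rem}[thm]{Remark}
\newtheorem{exa}[thm]{Example}

\newcommand{\ee}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\sP}{\mathsf{P}}
\newcommand{\sK}{\mathsf{K}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\Lip}{Lip}
\DeclareMathOperator{\dist}{dist}

\title[Exit-time control on an arbitrary open set]{Stochastic exit-time control on an arbitrary open set: an exact criterion for bounded gradients}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We study finite-horizon drift control up to the exit from an arbitrary open subset of $\R^d$. The noise is either a uniformly elliptic diffusion with a bounded Lipschitz coefficient or an arbitrary L\'evy process. We determine exactly when all semilinear Hamilton--Jacobi--Bellman equations with Lipschitz nonlinearities and admissible exit rewards have mild solutions with a bounded gradient. This happens if and only if the expected exit time of the uncontrolled process is Lipschitz continuous and, in the L\'evy case, there are transition densities with $\int_0^1\|\nabla p_t\|_{L^1}dt<\infty$. The gradient iteration then converges uniformly, together with the gradient, faster than any geometric sequence, although it may fail to be a contraction in every exponentially weighted norm. For L\'evy noise on the half-line satisfying the density condition, the criterion is downward creeping. For diffusions ($\delta=1/2$), and for L\'evy noise with $\|\nabla p_t\|_{L^1}=O(t^{-\delta})$, $\delta<1$, the rate under the criterion is $C^nn^{-(1-\delta)n}$. For these noises we also show, with no assumption on the open set, that a bounded drift changes the expected exit time by at most a constant factor.
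\end{abstract}

\maketitle

\section{Introduction}

In an exit-time control problem the reward is collected until the state leaves a given set, an event which may represent ruin, default or extinction. An optimal feedback is read off from the gradient of the solution to the Hamilton--Jacobi--Bellman (HJB) equation. One therefore wants to know when this gradient is bounded up to the boundary, and when it can be approximated uniformly by solving linear problems.

Zawisza \cite{Z} studied these questions for a diffusion on the half-line, by means of the gradient iteration and the exponentially weighted norms of Bielecki \cite{Bielecki}. In place of a gradient estimate for the killed semigroup he uses a hypothesis on a single function: \emph{the expected exit time of the uncontrolled process is Lipschitz continuous in the starting point}. His argument uses the order of the real line, and he notes that it does not readily extend to higher dimensions.

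The hypothesis is necessary, because the expected exit time solves the simplest equation of the family. We prove that it is also sufficient, in every dimension, for every open set, and for diffusions with or without L\'evy jumps, provided that the \emph{free} semigroup has a gradient bound which is integrable in time. This proviso is automatic for uniformly elliptic diffusions with a bounded Lipschitz coefficient, and we show that it is necessary for L\'evy processes. In these two classes we thus find all pairs of a noise and a domain for which the theory works (Theorem \ref{main}). The Hamiltonian is assumed Lipschitz in the solution and its gradient, and the control does not act on the noise.

A new argument is needed. There are open sets with a Lipschitz expected exit time on which the iteration is not a contraction in any Bielecki norm, and on which the killed heat semigroup has no integrable gradient bound (Example \ref{shells}). We add to the Bielecki norm a second term, which measures the expected running reward \emph{per unit of expected lifetime}. The main step (Proposition \ref{key}) shows that gradients are always small in this second sense. A gradient can be large only where the exit is likely to come much sooner than its mean, and a maximal inequality shows that such points account for a small fraction of the expected lifetime. This step uses exactly the integrability of the free gradient bound.

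Our results compare with earlier work as follows.
\begin{enumerate}
\item Global gradient bounds for Dirichlet problems are usually derived from the geometry of the boundary. Fornaro et al.\ \cite{Fornaro} treat smooth domains, Buckdahn and Nie \cite{Buckdahn} use exterior balls to study the regularity of value functions, and Calvia et al.\ \cite{Calvia} treat special half-spaces of Hilbert spaces. Wang \cite{Wang} estimates gradients of killed semigroups by coupling and survival probabilities. A linear bound on the expected exit time is also a hypothesis in the work of Bouchard et al.\ \cite{BGG} on discretized exit times. Bai and Miao \cite{Bai} go in a different direction and treat a one-dimensional model with controlled volatility. We assume nothing about the boundary, and our condition is necessary and sufficient.

\item On the whole space, Kerimkulov et al.\ \cite{Kerimkulov} proved exponential convergence of the gradient iteration for diffusions, and Hutzenthaler et al.\ \cite{HKN} found the square-root factorial rate of Picard iterations for backward equations. Under a power-type smoothing condition we obtain the factorial rate uniformly up to the boundary of every set satisfying the criterion (Theorem \ref{power}(a)).

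\item Green functions with and without a drift are comparable for Brownian motion in bounded Lipschitz domains (Cranston and Zhao \cite{CZ}), and for isotropic stable processes of index greater than one in bounded $C^{1,1}$ sets (Bogdan and Jakubowski \cite{BJ}; see Chen et al.\ \cite{CKS} for heat kernels). We compare only expected exit times, but we do so in every open set, for every bounded adapted drift, and for every noise with power-type smoothing (Theorem \ref{power}(b)). This also gives the modulus of continuity of value functions with Lipschitz data and zero exit reward when the criterion fails.
\end{enumerate}
For diffusions, an a priori boundary estimate can also be obtained from the classical exponential barrier, with the expected exit time in place of the distance. That device does not give the convergence of the iteration, and it relies on a nondegenerate Gaussian part.

Section 2 describes the problem. Section 3 contains the criterion and a verification theorem. Section 4 treats power-type smoothing. Section 5 discusses when the expected exit time is Lipschitz continuous, and gives an explicit test for L\'evy processes on the half-line. Auxiliary facts are collected in the Appendix.

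\section{Problem description}

Let $O\subset\R^d$ be a nonempty open set, $T>0$ and $Q:=O\times[0,T)$. Let $W$ be a $d$-dimensional Brownian motion and $Z$ an independent L\'evy process in $\R^d$. A control is a progressively measurable process $\alpha$ with values in a compact metric space $A$. The state satisfies
\[
dY_s=b(Y_s,s,\alpha_s)\,ds+\sigma(Y_s,s)\,dW_s+dZ_s,\qquad Y_t=x .
\]
With $\tau^Y:=T\wedge\inf\{s\ge t\,|\;Y_s\notin O\}$, the reward and the value function are
\[
\mathcal J^\alpha(x,t):=\ee\biggl[\int_t^{\tau^Y}R_s\,l(Y_s,s,\alpha_s)\,ds+R_{\tau^Y}\beta(Y_{\tau^Y},\tau^Y)\biggr],\qquad V:=\sup_\alpha\mathcal J^\alpha,
\]
where $R_s:=\exp\int_t^sc(Y_r,r,\alpha_r)\,dr$. Let $\mathcal L_t$ be the sum of $\frac12\operatorname{tr}(\sigma\sigma^*D_x^2)$ and the generator of $Z$. The HJB equation is
\begin{equation}\label{hjb}
\begin{cases}
D_tu+\mathcal L_tu+H(D_xu,u,x,t)=0,&(x,t)\in Q,\\
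u(x,t)=\beta(x,t),&(x,t)\in(\R^d\times[0,T])\setminus Q,
\end{cases}
\end{equation}
with $H$ equal to
\[
H_{max}(p,u,x,t):=\max_{a\in A}\bigl(b(x,t,a)\cdot p+c(x,t,a)u+l(x,t,a)\bigr).
\]
We study \eqref{hjb} for general $H$, not necessarily convex, so that Isaacs equations are included.

Let $X_s(x,t)$ solve the uncontrolled equation
\[
dX_s=\sigma(X_s,s)\,dW_s+dZ_s,\qquad X_t=x.
\]
Put $\tau(x,t):=T\wedge\inf\{s\ge t\,|\;X_s(x,t)\notin O\}$ and $P_{t,s}\varphi(x):=\ee\varphi(X_s(x,t))$. Note that our exit times are always truncated at $T$. Omitting the starting point inside expectations, we define
\[
m(x,t):=\ee(\tau-t),\qquad w(x,t):=\ee\beta(X_\tau,\tau),\qquad Gf(x,t):=\ee\int_t^\tau f(X_s,s)\,ds .
\]
We write $\|\cdot\|$ for the supremum norm, which for $D_xu$ is taken over $Q$. By $\Lip u$ we denote the supremum over $t$ of the Lipschitz constants of $u(\cdot,t)$ on $\R^d$. Let $\cC$ be the space of bounded continuous functions $u$ on $\R^d\times[0,T]$ such that $\Lip u<\infty$ and $D_xu$ exists and is continuous on $Q$. For $u\in\cC$ set
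\[
\cT u:=w+G\bigl[H(D_xu,u,\cdot,\cdot)\bigr].
\]
A \emph{mild solution} of \eqref{hjb} is a function $u\in\cC$ with $\cT u=u$. The \emph{gradient iteration} is the sequence $u_{n+1}:=\cT u_n$. We use the following conditions.

\begin{itemize}
\item[{\bf A1)}] The function $\sigma:\R^d\times[0,T]\to\R^{d\times d}$ is bounded and Lipschitz continuous.

\item[{\bf A2)}] The function $\beta:\R^d\times[0,T]\to\R$ is bounded and Lipschitz continuous, and $\Lip w<\infty$.

\item[{\bf A3)}] The function $H:\R^d\times\R\times Q\to\R$ is continuous, $H(0,0,\cdot,\cdot)$ is bounded, and
\[
|H(p,u,x,t)-H(\bar p,\bar u,x,t)|\le K(|p-\bar p|+|u-\bar u|).
\]

\item[{\bf A4)}] $\Lip m<\infty$.

\item[{\bf A5)}] For every bounded Borel $\varphi$ and $s\le T$, the functions $P_{t,s}\varphi(x)$ and $D_xP_{t,s}\varphi(x)$ exist and are continuous in $(x,t)\in\R^d\times[0,s)$. Moreover,
\[
\|D_xP_{t,s}\varphi\|\le k(s-t)\|\varphi\|
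\]
for a fixed nonincreasing function $k$ with $\int_0^Tk(h)\,dh<\infty$.
\end{itemize}

Condition A4) is the hypothesis of \cite{Z}. The requirement on $w$ in A2) cannot be avoided, since $w$ is the solution for $H=0$. We show in Section 5 that, under A1), A4) and A5), it holds for all smooth $\beta$, and that on the half-line it holds for all bounded Lipschitz $\beta$ in the following two cases.

\begin{itemize}
\item[{\bf (D)}] \emph{The diffusion case:} $Z=0$ and $\sigma\sigma^*$ is uniformly positive definite. Here A1) implies A5), with $k(h)=Ch^{-1/2}$.
\item[{\bf (L)}] \emph{The L\'evy case:} $\sigma=0$ and $Z$ is arbitrary, possibly with a Gaussian part. Here A5) holds if and only if $Z_h$ has a density $p_h$ for $h>0$ and $\int_0^1\|\nabla p_h\|_{L^1}\,dh<\infty$.
\end{itemize}
These two assertions are justified in the Appendix. The letter $C$ denotes constants which may change from line to line.

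\section{Main result}

\begin{thm}\label{main}
Let $O\subset\R^d$ be any nonempty open set and assume A1). Consider the following statements.
\begin{enumerate}[(i)]
\item Conditions A4) and A5) hold.
\item For all $\beta$ and $H$ satisfying A2) and A3), the operator $\cT$ maps $\cC$ into $\cC$ and \eqref{hjb} has exactly one mild solution $u\in\cC$. For every $u_0\in\cC$ and every $q>0$, the gradient iteration satisfies
\[
\|u_n-u\|+\|D_xu_n-D_xu\|=O(q^n).
\]
\item For all $\beta$ and $H$ satisfying A2) and A3), equation \eqref{hjb} has a mild solution in $\cC$.
\item $\Lip Gf<\infty$ for every bounded continuous $f:Q\to\R$.
\end{enumerate}
Then (i)$\Rightarrow$(ii)$\Rightarrow$(iii)$\Rightarrow$(iv). In cases (D) and (L) the four statements are equivalent. In case (D) they are equivalent to A4) alone, and the solution belongs to $\cC^{2,1}(Q)$ and is classical whenever $H$ is also H\"older continuous on compact sets.
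\end{thm}

The proof is given after four propositions on the linear problem. We may assume that $k$ is a decreasing homeomorphism of $(0,\infty)$ onto itself: extend it by zero beyond $T$ and replace it by $h^{-1/2}+\frac2h\int_{h/2}^hk$. Put
\[
\Gamma(h):=\int_0^hk(s)\,ds,\qquad \hat k(\kappa):=\int_0^Te^{-\kappa s}k(s)\,ds .
\]
Functions on $Q$ are extended by zero unless stated otherwise. For $\kappa\ge0$ and bounded Borel $f:Q\to\R$, define
\[
G_\kappa f(x,t):=\ee\int_t^\tau e^{-\kappa(s-t)}f(X_s,s)\,ds,\qquad m_\kappa:=G_\kappa1,\qquad [f]_\kappa:=\sup_Q\frac{G_\kappa|f|}{m_\kappa}.
\]
On $Q$ we have $0<m_\kappa\le m\wedge\kappa^{-1}$, and $[f]_\kappa\le\|f\|$. Let $U_\kappa$ be defined like $G_\kappa$, with $T$ in place of $\tau$. By the strong Markov property, both $u=G_\kappa f$ and $u=U_\kappa f$ satisfy
\begin{equation}\label{mean}
u(x,t)=\ee\Bigl[e^{-\kappa(\rho-t)}u(X_\rho,\rho)+\int_t^\rho e^{-\kappa(s-t)}f(X_s,s)\,ds\Bigr]
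\end{equation}
for all stopping times $t\le\rho\le\tau(x,t)$. The function $w+Gf$ satisfies \eqref{mean} with $\kappa=0$.

Since $m$ vanishes outside $Q$, condition A4) implies that for some $L>0$
\begin{equation}\label{linear}
m(x,t)\le L\dist(x,O^c).
\end{equation}
The first proposition uses Zawisza's idea of subtracting the whole-space solution \cite[Proposition 3.5]{Z}, in a form which needs no order.

\begin{prop}\label{transfer}
Assume A1), A5) and \eqref{linear}, and let $C_0$ be the constant in \eqref{flow}. Then
\[
\Lip G_\kappa f\le(1+C_0)\hat k(\kappa)\|f\|+C_0L[f]_\kappa .
\]
In particular, under A1) and A5), condition A4) is equivalent to \eqref{linear}.
\end{prop}

\begin{proof}
Let $u:=G_\kappa f$ and $v:=U_\kappa f$. By A5), $\Lip v\le\hat k(\kappa)\|f\|$. Write $X:=X(x,t)$, $X':=X(y,t)$ and $\rho:=\tau(x,t)\wedge\tau(y,t)$. The source term cancels in \eqref{mean} for $u-v$. Therefore
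\[
|u(x,t)-u(y,t)|\le\Lip v\,\bigl(|x-y|+\ee|X_\rho-X'_\rho|\bigr)+\ee|u(X_\rho,\rho)-u(X'_\rho,\rho)|.
\]
If $\rho=T$, the last difference is zero. Otherwise one of the points $X_\rho,X'_\rho$ lies outside $O$, and $u$ vanishes there. At the other point $|u|\le[f]_\kappa m\le L[f]_\kappa|X_\rho-X'_\rho|$. Now apply \eqref{flow}. For the last assertion take $f=1$ and $\kappa=0$.
\end{proof}

\begin{prop}\label{interior}
Assume A1) and A5). Let $f$ be bounded and Borel, and let $u$ be a bounded function satisfying \eqref{mean} with $\Lip u<\infty$. Then $u$ and $D_xu$ exist and are continuous on $Q$. Moreover, for $t\le r<T$ put
\[
v^r(\cdot,t):=e^{-\kappa(r-t)}P_{t,r}u(\cdot,r)+\int_t^re^{-\kappa(s-t)}P_{t,s}f(\cdot,s)\,ds .
\]
Then, with $C$ depending only on $C_0$ and $\Gamma(T)$,
\begin{equation}\label{local}
|D_xu(x,t)-D_xv^r(x,t)|\le C(\Lip u+\|f\|)\,P(\tau(x,t)\le r)^{1/2},\qquad x\in O,\ t<r.
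\end{equation}
\end{prop}

\begin{proof}
By A5) and dominated convergence, $v^r$ and $D_xv^r$ are continuous on $\R^d\times[0,r)$. The function $z:=u-v^r$ vanishes at time $r$ and satisfies \eqref{mean} with no source term for $\rho\le\tau\wedge r$. Also
\[
\Lip z\le\Lambda:=(1+C_0)\Lip u+\Gamma(T)\|f\|.
\]
Take $\rho=\tau(x,t)\wedge\tau(y,t)\wedge r$. Only the event $\{\rho<r\}$ contributes, so the Cauchy--Schwarz inequality and \eqref{flow} give
\begin{equation}\label{zlip}
|z(x,t)-z(y,t)|\le C_0\Lambda|x-y|\bigl(P(\tau(x,t)\le r)+P(\tau(y,t)\le r)\bigr)^{1/2}.
\end{equation}
Similarly, $|z(x,t)|\le\|z\|P(\tau(x,t)\le r)$.

Let $B$ be a ball with closure in $O$. By \eqref{short}, the supremum and the Lipschitz constant of $z(\cdot,t)$ on $B$ are at most $C_B\sqrt{r-t}$. Letting $r\downarrow t$, we see that $u(\cdot,t)$ is a limit of $\cC^1$ functions in the Lipschitz norm on $B$, so it is $\cC^1$ there. Next fix $t_0<T$ and take $r=t_0+h$. On $B\times\{|t-t_0|<h\}$ the pair $(u,D_xu)$ is within $O(\sqrt h)$ of a continuous function. Hence it is continuous at every point of $B\times\{t_0\}$. Finally, \eqref{local} follows from \eqref{zlip} and \eqref{usc} as $y\to x$.
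\end{proof}

Consequently, under A1), A2), A4) and A5), we have $w+Gf\in\cC$ for every bounded Borel $f$. Indeed, continuity at a point $(x_0,t_0)$ with $x_0\notin O$ follows from the Lipschitz bound in $x$ and the continuity of $\beta(x_0,\cdot)$. Continuity at time $T$ follows from \eqref{short}.

The coefficient $C_0L$ in Proposition \ref{transfer} does not decrease with $\kappa$. The next result compensates for this.

\begin{prop}\label{key}
Assume A1), A4) and A5). There is a function $\eta$ with $\lim_{\kappa\to\infty}\eta(\kappa)=0$ such that
\[
[D_xG_\kappa f]_\kappa\le\eta(\kappa)\|f\|
\]
for all $\kappa>0$ and all bounded Borel $f$.
\end{prop}

\begin{proof}
Let $\|f\|\le1$ and $u:=G_\kappa f$. Then $|u|\le m_\kappa$, and Proposition \ref{transfer} gives $\Lip u\le\Lambda$ with $\Lambda$ independent of $\kappa$ and $f$. The constants $C$ below depend only on $\Lambda$, $C_0$ and $\Gamma(T)$.

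{\bf Step I.} We show that for $(x,t)\in Q$ and all $a,h>0$,
\begin{equation}\label{point}
|D_xu(x,t)|\le ak(h)+\Gamma(h)+C\Bigl(\frac{m_\kappa(x,t)}a+P(\tau(x,t)\le t+h)\Bigr)^{1/2}.
\end{equation}
If $t+h\ge T$, the probability equals one and it suffices to take $C\ge\Lambda$. So let $r:=t+h<T$. By \eqref{local} it is enough to estimate $D_xv^r(x,t)$. The integral term of $v^r$ contributes at most $\Gamma(h)$.

Write $u(\cdot,r)=\varphi_1+\varphi_2$, where $\varphi_1:=(u(\cdot,r)\wedge a)\vee(-a)$. By A5), $\varphi_1$ contributes at most $ak(h)$. The function $\varphi_2$ is $\Lambda$-Lipschitz and vanishes wherever $m_\kappa(\cdot,r)\le a$. Put
\[
\pi(y):=e^{-\kappa h}P\bigl(m_\kappa(X_r(y,t),r)>a\bigr).
\]
By \eqref{flow} and the Cauchy--Schwarz inequality,
\[
e^{-\kappa h}|P_{t,r}\varphi_2(x)-P_{t,r}\varphi_2(y)|\le C_0\Lambda|x-y|(\pi(x)+\pi(y))^{1/2}.
\]
Formula \eqref{mean} for $m_\kappa$ and Markov's inequality give
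\[
\pi(y)\le P(\tau(y,t)\le r)+m_\kappa(y,t)/a.
\]
Letting $y\to x$ and using \eqref{usc}, we obtain \eqref{point}.

{\bf Step II.} Fix $\eps\in(0,1)$. We choose $a$ and $h$ depending on the point:
\[
a:=\frac{m_\kappa(x,t)}{\eps^2},\qquad h(x,t):=k^{-1}\Bigl(\frac{\eps^3}{m_\kappa(x,t)}\Bigr)\le h_0:=k^{-1}(\eps^3\kappa).
\]
Since $(\eps^2+y)^{1/2}\le\eps+y/\eps$ for $y\ge0$, inequality \eqref{point} becomes
\begin{equation}\label{point2}
|D_xu|\le C\eps+\Gamma(h_0)+C\eps^{-1}\psi,\qquad\psi(x,t):=P\bigl(\tau(x,t)-t\le h(x,t)\bigr).
\end{equation}

{\bf Step III.} It remains to estimate $G_\kappa\psi$. For $\lambda>0$ let
\[
\rho_\lambda:=\tau\wedge\inf\{s\ge t\,|\;m_\kappa(X_s,s)\ge\lambda\}.
\]
The paths are right-continuous and $m_\kappa$ is continuous on $Q$. Hence \eqref{mean} yields the maximal inequality
\begin{equation}\label{maximal}
\ee\bigl[e^{-\kappa(\rho_\lambda-t)}\one_{\{\rho_\lambda<\tau\}}\bigr]\le\frac{m_\kappa(x,t)}\lambda .
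\end{equation}
By the Markov property,
\[
G_\kappa\psi(x,t)=\ee\int_t^\tau e^{-\kappa(s-t)}\one_{\{\tau-s\le h(X_s,s)\}}\,ds .
\]
In this integral substitute $\theta=\tau-s$, path by path. If $0<\theta\le h(X_s,s)$, then $\theta\le h_0$ and
\[
m_\kappa(X_s,s)\ge\lambda(\theta):=\eps^3/k(\theta),
\]
so that $\rho_{\lambda(\theta)}\le s<\tau$. Therefore, by \eqref{maximal},
\[
G_\kappa\psi(x,t)\le\int_0^{h_0}\ee\bigl[e^{-\kappa(\rho_{\lambda(\theta)}-t)}\one_{\{\rho_{\lambda(\theta)}<\tau\}}\bigr]d\theta\le\frac{m_\kappa(x,t)}{\eps^3}\int_0^{h_0}k(\theta)\,d\theta .
\]
Together with \eqref{point2}, this proves the assertion with
\[
\eta(\kappa):=C\inf_{0<\eps<1}\Bigl(\eps+\eps^{-4}\,\Gamma\bigl(k^{-1}(\eps^3\kappa)\bigr)\Bigr).
\]
For fixed $\eps$ the second term tends to zero as $\kappa\to\infty$. Hence $\eta(\kappa)\to0$.
\end{proof}

Put $Sf:=|Gf|+|D_xGf|$ on $Q$, and $e_\kappa(t):=e^{-\kappa(T-t)}$. For $\kappa,\theta>0$ define
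\[
N_{\kappa,\theta}(f):=\theta\|e_\kappa f\|+[e_\kappa f]_\kappa .
\]
This norm is equivalent to the supremum norm, and it is monotone in $|f|$.

\begin{prop}\label{contraction}
Assume A1), A4) and A5). For every $q>0$ there are $\kappa,\theta>0$ such that $N_{\kappa,\theta}(Sf)\le qN_{\kappa,\theta}(f)$ for all bounded Borel $f:Q\to\R$.
\end{prop}

\begin{proof}
Let $g:=e_\kappa f$, so that $e_\kappa Gf=G_\kappa g$. Put $\zeta:=\kappa^{-1}+(1+C_0)\hat k(\kappa)$ and $\theta:=(\kappa^{-1}+\eta(\kappa))^{1/2}$. Propositions \ref{transfer} and \ref{key} give
\begin{equation}\label{two}
\|e_\kappa Sf\|\le\zeta\|g\|+C_0L[g]_\kappa,\qquad[e_\kappa Sf]_\kappa\le\theta^2\|g\|.
\end{equation}
Thus
\[
N_{\kappa,\theta}(Sf)\le\max\{\zeta+\theta,\;C_0L\theta\}\,N_{\kappa,\theta}(f),
\]
and both $\zeta$ and $\theta$ tend to zero as $\kappa\to\infty$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{main}]
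{\bf (i)$\Rightarrow$(ii).} We have already seen that $\cT$ maps $\cC$ into $\cC$. On the space of bounded continuous functions on $Q$ consider the map
\[
\Phi f:=H\bigl(D_x(w+Gf),w+Gf,\cdot,\cdot\bigr).
\]
The mild solutions are exactly the functions $w+Gf$ with $\Phi f=f$. By A3), $|\Phi f-\Phi g|\le KS(f-g)$. So for any $q\in(0,1)$, Proposition \ref{contraction} provides an equivalent norm in which $\Phi$ is a contraction with constant $q$. Let $f$ be its unique fixed point and $u:=w+Gf$. The functions $f_n:=H(D_xu_n,u_n,\cdot,\cdot)$ satisfy $f_{n+1}=\Phi f_n$, whence $\|f_n-f\|=O(q^n)$. Since $u_{n+1}-u=G(f_n-f)$, Proposition \ref{transfer} gives (ii).

The implication (ii)$\Rightarrow$(iii) is trivial. For (iii)$\Rightarrow$(iv) take $\beta=0$ and $H=f(x,t)$. Statement (iv) with $f=1$ is A4). This proves the equivalences in case (D).

{\bf (iv)$\Rightarrow$A5) in case (L).} Apply the uniform boundedness principle to the functionals $f\mapsto(Gf(x,t)-Gf(y,t))/|x-y|$. It gives $M$ such that $\Lip Gf\le M\|f\|$ for bounded continuous $f$. Fix $x_0\in O$. By \eqref{short} there are $\eps>0$ and $h\in(0,T)$ such that $P(\tau(y,0)\le h)\le1/4$ for $|y-x_0|\le\eps$.

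Let $\mathcal G$ be the set of continuous $g:\R^d\times[0,\infty)\to[-1,1]$ which vanish for $t\ge h$. Let $\mathcal G'$ consist of their convolutions in $x$ with a fixed smooth, compactly supported probability density. For such functions $U_0f$ is computed from the values of $f$ on all of $\R^d$. The number
\[
\Lambda:=\sup_{f\in\mathcal G'}\Lip U_0f
\]
is finite. For $f\in\mathcal G'$, the function $z:=U_0f-Gf$ vanishes for $t\ge h$, satisfies \eqref{mean} with $\kappa=0$ and no source term, and has $\Lip z\le\Lambda+M$. Stop at $\tau(x_0,0)\wedge\tau(y,0)\wedge h$ and note that $X_s(y,0)-X_s(x_0,0)=y-x_0$. We get
\[
|U_0f(y,0)-U_0f(x_0,0)|\le\Bigl(M+\frac{\Lambda+M}2\Bigr)|y-x_0|,\qquad|y-x_0|\le\eps .
\]
The class $\mathcal G'$ is invariant under translations in space and under the shifts $f\mapsto f(\cdot,\cdot+s)$, $s\ge0$. Hence $\Lambda\le M+(\Lambda+M)/2$, that is, $\Lambda\le3M$.

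Now let the mollifier shrink to a point and take the supremum over $g\in\mathcal G$. If $\Delta_s(y)$ denotes the total variation norm of the difference between the laws of $Z_s+y$ and $Z_s$, we obtain
\[
\int_0^h\Delta_s(y)\,ds\le3M|y|,\qquad y\in\R^d .
\]
The function $\Delta_s$ is even, subadditive and lower semicontinuous. So for each coordinate vector $\mathbf e_i$,
\[
k_i(s):=\sup_{r>0}\frac{\Delta_s(r\mathbf e_i)}r\le\liminf_{n\to\infty}n\Delta_s(\mathbf e_i/n).
\]
By Fatou's lemma, $k:=\sum_ik_i$ is integrable on $(0,h)$. It is nonincreasing, because convolution contracts total variation, and $\Delta_s(y)\le k(s)|y|$. As explained in the Appendix, this gives A5).

{\bf Classical regularity in case (D).} Let $u=w+Gf$ be the solution, $B$ a ball with closure in $O$, and $r<T$. Consider the linear problem $D_tv+\mathcal L_tv+f=0$ in $B\times[0,r)$, with $v=u$ on the parabolic boundary. It has a continuous solution which belongs to $W^{2,1}_{p,loc}$ for all $p<\infty$ \cite[Chapter VII]{Lieberman}. The It\^o--Krylov formula \cite[Section 2.10]{Krylov} and \eqref{mean} show that $v=u$. Thus $u$ and $D_xu$, and therefore $f$, are H\"older continuous on compact subsets of $Q$. The same linear problem then has a classical solution \cite[Chapter 3]{Friedman}, which equals $u$ by It\^o's formula.
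\end{proof}

\begin{rem}
The last display in the proof of \cite[Proposition 3.5]{Z} bounds $|e^{-\kappa a}-e^{-\kappa b}|$ by $|a-b|$, where $\kappa|a-b|$ is needed. With that factor restored, the boundary term is no longer small, just as in Proposition \ref{transfer}. The main theorem of \cite{Z} is nevertheless correct: it follows from Theorem \ref{main} and Proposition \ref{diffusion}.
\end{rem}

We return to the control problem. A mild solution need not have second derivatives, so we first prove a substitute for It\^o's formula. For a bounded progressively measurable process $(b_s)$, let
\begin{equation}\label{drifted}
dY_s=b_s\,ds+\sigma(Y_s,s)\,dW_s+dZ_s,\qquad Y_t=x .
\end{equation}

\begin{prop}\label{ito}
Assume A1). Let $u=w+Gf\in\cC$, where $\beta$ is bounded and Lipschitz and $f$ is bounded and continuous on $Q$. Then
\[
u(Y_{s\wedge\tau^Y},s\wedge\tau^Y)+\int_t^{s\wedge\tau^Y}\bigl(f(Y_r,r)-b_r\cdot D_xu(Y_r,r)\bigr)dr,\qquad s\in[t,T],
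\]
is a martingale.
\end{prop}

\begin{proof}
Let $\rho_n$ be the exit time of $(Y_s,s)$ from the compact set
\[
Q_n:=\{(y,s)\,|\;\dist(y,O^c)\ge1/n,\ |y|\le n,\ 0\le s\le T-1/n\}.
\]
By quasi-left continuity (see the Appendix), $\rho_n\uparrow\tau^Y$ and $Y_{\rho_n}\to Y_{\tau^Y}$. The process in question is bounded, so it suffices to prove the assertion with $\rho_n$ in place of $\tau^Y$.

First, uniformly for $(y,s)\in Q_n$,
\begin{equation}\label{onestep}
\ee u(X_{s+h}(y,s),s+h)=u(y,s)-hf(y,s)+o(h).
\end{equation}
Indeed, with $\tau\wedge(s+h)$ in place of $s+h$, this follows from \eqref{mean}, \eqref{short} and the continuity of $f$. The event $\{\tau<s+h\}$ has probability $O(h)$. On this event $X_\tau\notin O$, so
\[
|u(X_{s+h},s+h)-u(X_\tau,\tau)|\le C(|X_{s+h}-X_\tau|\wedge1)+Ch.
\]
By \eqref{short}, the conditional expectation of the right-hand side given $\mathcal F_\tau$ is $o(1)$. This proves \eqref{onestep}.

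Next put $X':=X_{s+h}(Y_s,s)$ and $\xi:=Y_{s+h}-X'$. Gronwall's lemma and the It\^o isometry give
\[
\ee\bigl(|\xi|^2\,\big|\,\mathcal F_s\bigr)\le Ch^2,\qquad\ee\Bigl(\Bigl|\xi-\int_s^{s+h}b_r\,dr\Bigr|^2\,\Big|\,\mathcal F_s\Bigr)\le Ch^3 .
\]
Suppose $s<\rho_n$ and fix a small $\eps>0$. Outside an event of conditional probability $O(h)$, both $X'$ and $Y_{s+h}$ are within $\eps$ of $Y_s$. There we expand $u(Y_{s+h},s+h)-u(X',s+h)$ using the uniform continuity of $D_xu$ near $Q_n$. On the exceptional event we use $\Lip u<\infty$ and the Cauchy--Schwarz inequality. As $\eps$ is arbitrary, \eqref{onestep} yields
\[
\ee\Bigl(u(Y_{s+h},s+h)-u(Y_s,s)+hf(Y_s,s)-D_xu(Y_s,s)\cdot\int_s^{s+h}b_r\,dr\,\Big|\,\mathcal F_s\Bigr)=o(h),
\]
uniformly on $\{s<\rho_n\}$. Divide an interval $[s_1,s_2]$ into steps of length $h$, sum over the left endpoints $s<\rho_n$, and let $h\to0$. Right-continuity of $Y$ and bounded convergence complete the proof.
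\end{proof}

For the control data we use the following condition, under which $H_{max}$ satisfies A3).
\begin{itemize}
\item[{\bf B)}] The functions $b,c,l$ are bounded and continuous on $\R^d\times[0,T]\times A$, and Lipschitz continuous in $x$ uniformly in $(t,a)$.
\end{itemize}

\begin{prop}\label{verification}
Assume A1), A2), A4), A5) and B). Then $V$ equals the mild solution $u$ of \eqref{hjb} with $H=H_{max}$. Let $\hat\alpha(x,t)$ be a Borel maximizer in $H_{max}(D_xu,u,x,t)$. The feedback $\hat\alpha$ attains $V$ whenever its closed-loop equation has a weak solution. In case (D) that equation has a strong solution.
\end{prop}

\begin{proof}
The function $\mathcal E(x,t,a):=H_{max}(D_xu,u,x,t)-(b\cdot D_xu+cu+l)$ is nonnegative and continuous on $Q\times A$. Proposition \ref{ito} and the product rule give
\[
u(x,t)-\mathcal J^\alpha(x,t)=\ee\int_t^{\tau^Y}R_s\,\mathcal E(Y_s,s,\alpha_s)\,ds .
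\]
Hence $V\le u$, and every solution of the closed-loop equation has reward $u$. In case (D) the drift is bounded and Borel, so a strong solution exists by Veretennikov's theorem \cite{Veretennikov}.

To prove $V\ge u$, fix $\eps>0$ and put $\rho_0:=t$. If $\rho_i<\tau^Y$, hold the action $a_i:=\hat\alpha(Y_{\rho_i},\rho_i)$ until
\[
\rho_{i+1}:=\tau^Y\wedge\inf\{s>\rho_i\,|\;\mathcal E(Y_s,s,a_i)\ge\eps\}.
\]
After $\rho_\infty:=\sup_i\rho_i$ use a fixed action. On $\{\rho_\infty<\tau^Y\}$ the points $(Y_{\rho_i},\rho_i)$ converge almost surely to a point of $Q$, by quasi-left continuity. At the same time $\mathcal E(Y_{\rho_i},\rho_i,a_i)=0$ and $\mathcal E(Y_{\rho_{i+1}},\rho_{i+1},a_i)\ge\eps$. This contradicts the uniform continuity of $\mathcal E$ on compact sets. So $\rho_\infty=\tau^Y$ almost surely, and this control has $\mathcal J^\alpha\ge u-C\eps$.
\end{proof}

\section{Rate of convergence and the effect of a bounded drift}

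We now strengthen A5).
\begin{itemize}
\item[{\bf A6)}] Condition A5) holds, and there are $\delta\in(0,1)$, $p\in(1,1/\delta)$ and $C_1$ such that for all bounded Borel $\varphi$
\[
|D_xP_{t,s}\varphi|\le C_1(s-t)^{-\delta}\bigl(P_{t,s}|\varphi|^p\bigr)^{1/p}.
\]
\end{itemize}
We show in the Appendix that A6) holds with $\delta=1/2$ in case (D), and that it holds in case (L) whenever $\|\nabla p_h\|_{L^1}=O(h^{-\delta})$ as $h\to0$. This covers every nondegenerate stable process of index $\gamma\in(1,2]$, with $\delta=1/\gamma$, and its sum with any independent L\'evy process.

\begin{thm}\label{power}
Assume A1) and A6).
\begin{enumerate}[(a)]
\item If A2)--A4) hold, then for every $u_0\in\cC$ there is $C$ such that
\[
\|u_n-u\|+\|D_xu_n-D_xu\|\le C^nn^{-(1-\delta)n},\qquad n\ge1 .
\]
\item For every $B>0$ there is $C=C(B,T,C_1,\delta,p)$ with the following property. For every open set $O$, every process \eqref{drifted} with $|b_s|\le B$, and every stopping time $t\le\rho\le\tau^Y$,
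\[
C^{-1}m(Y_\rho,\rho)\le\ee(\tau^Y-\rho\,|\,\mathcal F_\rho)\le C\,m(Y_\rho,\rho).
\]
\item Suppose that $|m(x,t)-m(y,t)|\le\omega(|x-y|)$ for a concave modulus of continuity $\omega$. If B) holds and $\beta=0$, then
\[
|V(x,t)-V(y,t)|\le C\bigl(|x-y|+\omega(|x-y|)\bigr).
\]
\end{enumerate}
\end{thm}

Parts (b) and (c) do not assume A4). Since $m$ is itself a value function, the modulus $\omega$ in (c) cannot be improved in general.

For the proof we allow a variable killing rate. Given a bounded continuous $\chi:\R^d\to(0,\infty)$, define $G_\chi$, $U_\chi$, $m_\chi$ and $[\,\cdot\,]_\chi$ as before, with $\exp(-\int_t^s\chi(X_r)\,dr)$ in place of $e^{-\kappa(s-t)}$.

\begin{prop}\label{sharp}
Assume A1) and A6), and let $\chi\ge\kappa>0$. Suppose either that $\chi$ is constant and A4) holds, or that $O=\R^d$. Then for all bounded Borel $f$,
\[
[D_xG_\chi f]_\chi\le C_2\kappa^{\delta-1}[f]_\chi,\qquad C_2=C_2(C_1,\delta,p).
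\]
\end{prop}

\begin{proof}
In both situations $G_\chi f=G(f-\chi G_\chi f)\in\cC$. Splitting $f$ into its positive and negative parts and normalizing, we may assume that $f\ge0$ and $u:=G_\chi f\le m_\chi$. Consider the free and the killed space-time semigroups
\begin{align*}
\sP_h\varphi(x,t)&:=\one_{\{t+h<T\}}\,\ee\varphi(X_{t+h},t+h),\\
\sK_h\varphi(x,t)&:=\ee\Bigl[\one_{\{t+h<\tau\}}e^{-\int_t^{t+h}\chi(X_r)dr}\varphi(X_{t+h},t+h)\Bigr].
\end{align*}
Then $G_\chi=\int_0^\infty\sK_s\,ds$. If $0\le\varphi\le\lambda$, we have
\begin{equation}\label{semi}
0\le\sP_h\varphi-\sK_h\varphi\le\lambda(1-\sK_h1),\qquad0\le G_\chi(\varphi-\sK_h\varphi)=\int_0^h\sK_s\varphi\,ds\le\lambda h .
\end{equation}

Fix $\lambda>0$ and put $v:=u\wedge\lambda$ and $\varphi_h:=v-\sP_hv$. Then $|\varphi_h|\le\lambda$. Since $\sK_hu\le u$, also $\sK_hv\le v$, and so
\[
|\varphi_h|\le(v-\sK_hv)+\lambda(1-\sK_h1).
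\]
By \eqref{semi}, $G_\chi|\varphi_h|\le2\lambda h$. Using \eqref{semi} once more, we get
\begin{equation}\label{three}
G_\chi\sP_h|\varphi_h|\le G_\chi\sK_h|\varphi_h|+\lambda G_\chi(1-\sK_h1)\le3\lambda h .
\end{equation}

Let $E_\lambda:=Q\cap\{m_\chi<\lambda\}$. Stopping at the first entrance into $E_\lambda$ shows that $G_\chi\one_{E_\lambda}\le\lambda$. Near each point of $E_\lambda$ we have $v=u$, and $D_x\sP_hv\to D_xu$ at that point as $h\to0$. This follows from the continuity of $D_xu$, the bound $\Lip v<\infty$, the estimates \eqref{flow} and \eqref{short}, and the identity $\ee(X_s(y,t)-X_s(x,t))=y-x$. Put $h_j:=2^{-j}\lambda$. Since $\sP_hv-\sP_{2h}v=\sP_h\varphi_h$,
\[
D_xu=D_x\sP_\lambda v+\sum_{j\ge1}D_x\sP_{h_j}\varphi_{h_j}\qquad\text{on }E_\lambda .
\]
By A6),
\[
|D_x\sP_\lambda v|\le C_1\lambda^{1-\delta},\qquad|D_x\sP_h\varphi_h|\le C_1h^{-\delta}\lambda^{1-1/p}(\sP_h|\varphi_h|)^{1/p}.
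\]
H\"older's inequality for the kernel $G_\chi$, estimate \eqref{three} and the condition $1/p>\delta$ now give
\[
G_\chi(\one_{E_\lambda}|D_xu|)\le C_1\lambda^{2-\delta}+3C_1\lambda^{2-1/p}\sum_{j\ge1}h_j^{1/p-\delta}\le C\lambda^{2-\delta}.
\]

Apply this bound at the first time when $m_\chi(X_s,s)\ge\lambda/2$. The maximal inequality \eqref{maximal} holds with the same proof for a variable rate, and we obtain
\[
G_\chi\bigl(\one_{\{\lambda/2\le m_\chi<\lambda\}}|D_xu|\bigr)\le\frac{2m_\chi}\lambda\,C\lambda^{2-\delta}=2C\lambda^{1-\delta}m_\chi .
\]
As $0<m_\chi\le1/\kappa$ on $Q$, it remains to sum over $\lambda=2^{1-i}/\kappa$, $i\ge0$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{power}]
(a) We may take $k(h)=C_1h^{-\delta}$. Let $\kappa\ge1$ and $\theta:=\kappa^{\delta-1}$. In the first inequality of \eqref{two} we then have $\zeta\le C\theta$. By Proposition \ref{sharp} and the bound $|G_\kappa g|\le[g]_\kappa/\kappa$, the second one can be replaced by $[e_\kappa Sf]_\kappa\le C\theta[g]_\kappa$. Hence $N_{\kappa,\theta}(Sf)\le C\theta N_{\kappa,\theta}(f)$, with $C$ independent of $\kappa$. In the notation of the proof of Theorem \ref{main},
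\[
\|f_n-f\|\le2\theta^{-1}e^{\kappa T}(CK\theta)^n\|f_0-f\|.
\]
Choose $\kappa=n$ and apply Proposition \ref{transfer}.

(b) Choose $\kappa$ with $BC_2\kappa^{\delta-1}=1/3$, and let $\chi\ge\kappa$ be bounded and continuous. We first work on the whole space. For bounded continuous $f$ on $\R^d\times[0,T)$ put
\[
I(f):=\ee\Bigl(\int_\rho^Te^{-\int_\rho^s\chi(Y_r)dr}f(Y_s,s)\,ds\,\Big|\,\mathcal F_\rho\Bigr).
\]
Apply Proposition \ref{ito}, on $\R^d$, to $U_\chi f=U_0(f-\chi U_\chi f)$. The product rule and optional stopping give
\begin{equation}\label{perturb}
|I(f)-U_\chi f(Y_\rho,\rho)|\le I(B|D_xU_\chi f|).
\end{equation}
Let $f_0:=1$ and $f_{n+1}:=B|D_xU_\chi f_n|$. By Proposition \ref{sharp}, $U_\chi f_n\le3^{-n}U_\chi1$. Also $\|f_n\|\to0$, because A5) gives
\[
\|e_\lambda f_{n+1}\|\le B\hat k(\lambda)(1+\|\chi\|/\lambda)\|e_\lambda f_n\|
\]
for every $\lambda>0$. Iterating \eqref{perturb}, we find
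\begin{equation}\label{half}
|I(1)-U_\chi1(Y_\rho,\rho)|\le\sum_{n\ge1}U_\chi f_n(Y_\rho,\rho)\le\tfrac12U_\chi1(Y_\rho,\rho).
\end{equation}

Now take $\chi(y):=\kappa+n(1-j\dist(y,O^c))^+$. As $n\to\infty$, the added killing becomes stopping at the first entrance into the open set $\{\dist(\cdot,O^c)<1/j\}$, because the paths are right-continuous. As $j\to\infty$, these entrance times increase to the exit time from $O$, both for $X$ and for $Y$ (see the Appendix). Thus \eqref{half} yields
\[
\tfrac12m_\kappa(Y_\rho,\rho)\le\ee\Bigl(\int_\rho^{\tau^Y}e^{-\kappa(s-\rho)}ds\,\Big|\,\mathcal F_\rho\Bigr)\le\tfrac32m_\kappa(Y_\rho,\rho).
\]
This proves (b) with $C=2e^{\kappa T}$.

(c) Let $Y,Y'$ be the states started at $x,y$ under the same control, and let $\rho:=\tau^Y\wedge\tau^{Y'}$. By A1) and B), $\ee\sup_s|Y_s-Y'_s|\le C|x-y|$. So the expected rewards collected before $\rho$ differ by at most $C|x-y|$. By (b), those collected after $\rho$ are bounded by $C\,\ee[m(Y_\rho,\rho)+m(Y'_\rho,\rho)]$. One of these two values of $m$ is zero, so their sum is at most $\omega(|Y_\rho-Y'_\rho|)$. Use Jensen's inequality and take the supremum over controls.
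\end{proof}

\begin{rem}
The exponent in (a) is sharp. Let $O=\R$, $\sigma=0$, and let $Z$ have characteristic exponent $|\xi|^\gamma$, where $1<\gamma\le2$. Take $H(p,u,x,t)=p$, $\beta=\sum_{j\ge1}j^{-3}\cos jx$ and $u_0=w$. Then $u_n-u_{n-1}=(T-t)^nD_x^nw/n!$. At $t=0$ its $j$-th Fourier mode has amplitude $j^{-3}(Tj)^ne^{-Tj^\gamma}/n!$. For $j=\lceil n^{1/\gamma}\rceil$ this is at least $C^{-n}n^{-(1-1/\gamma)n}$.

The restriction $\delta<1$ in (b) is also needed. If $Z$ is the standard Cauchy process, then $Z_s+bs$ is strictly stable with negativity parameter $\varrho=\frac12-\frac1\pi\arctan b$. Its expected truncated exit time from $(0,\infty)$ is of order $x^\varrho$ as $x\downarrow0$ (see \cite[Chapter VIII]{Bertoin}), and this exponent depends on $b$.
\end{rem}

\section{Lipschitz continuity of the expected exit time}

We turn to the verification of A4) and A2). If $\beta\in\cC^{2,1}$ is bounded together with its derivatives, then $w=\beta+G(D_t\beta+\mathcal L_t\beta)$ by It\^o's formula. Under A1), A4) and A5), such $\beta$ therefore satisfies A2). On the half-line $O=(0,\infty)$, every bounded Lipschitz $\beta$ satisfies A2) as soon as A1) and A4) hold and
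\begin{equation}\label{position}
\ee\bigl(|X_{\tau(x,t)}(x,t)|\wedge1\bigr)\le Cx,\qquad x>0 .
\end{equation}
Indeed, \eqref{position} and A4) give $|w(x,t)-\beta(x,t)|\le Cx^+$. With the notation of the proof of Proposition \ref{transfer}, it follows that $|w(X_\rho,\rho)-w(X'_\rho,\rho)|\le C|X_\rho-X'_\rho|$. Then \eqref{mean} and \eqref{flow} give $\Lip w<\infty$.

The next proposition rests on a classical barrier (see e.g.\ \cite{Buckdahn}). It shows that A4) is automatic in the setting of \cite{Z}, where it was verified for coefficients of the form $\sigma(x)\gamma(t)$.

\begin{prop}\label{diffusion}
Assume A1) and (D). If $O$ satisfies a uniform exterior ball condition, in particular if it is convex, then A4) holds. If $O=(0,\infty)$, then A2) holds for all bounded Lipschitz $\beta$.
\end{prop}

\begin{proof}
Let $B(\xi,r)$ be an exterior ball at a boundary point nearest to $x$, and let $\psi(y):=e^{-\lambda r^2}-e^{-\lambda|y-\xi|^2}$. For large $\lambda$ we have $\mathcal L_t\psi\le-\eps<0$ on the shell $r\le|y-\xi|\le2r$, and $\psi\ge\eps$ for $|y-\xi|\ge2r$. By It\^o's formula, the expected time until the process leaves the shell and the probability that it reaches the outer sphere first are both at most $\psi(x)/\eps$. Hence
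\[
m(x,t)\le(1+T)\psi(x)/\eps\le L\dist(x,O^c),
\]
and Proposition \ref{transfer} applies. On the half-line, $X_\tau\ge0$ and $\ee X_\tau=x$, which gives \eqref{position}.
\end{proof}

A real L\'evy process \emph{creeps downwards} if, with positive probability, it is exactly at a given negative level at its first passage time below that level.

\begin{prop}\label{creeping}
Let $O=(0,\infty)$, and assume (L) and A5). Then A4) holds if and only if $Z$ creeps downwards. Equivalently, $Z$ has a Gaussian part or its L\'evy measure $\nu$ satisfies
\begin{equation}\label{vigon}
\int_0^1\frac{x\,\nu((-\infty,-x))}{\int_0^x\int_y^1\nu((z,\infty))\,dz\,dy}\,dx<\infty .
\end{equation}
In that case A2) holds for all bounded Lipschitz $\beta$.
\end{prop}

\begin{proof}
If $Z_h$ lies in an interval of length $Ch$ with probability at least $1/2$, then $\|p_h'\|_{L^1}\ge\sup p_h\ge1/(2Ch)$. So A5) forces $Z$ to have unbounded variation. For such processes, the equivalence of downward creeping with the stated condition is Vigon's theorem \cite{Vigon} (see also \cite[Theorem 7.11]{Kyprianou}).

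Let $T_x:=\inf\{s\ge0\,|\;x+Z_s\le0\}$ and $g(x):=\ee(1-e^{-T_x})$. The functions $g$ and $m(\cdot,0)=\sup_tm(\cdot,t)$ are comparable. By Proposition \ref{transfer}, A4) is therefore equivalent to $g(x)\le Cx$. Let $-J$ be the infimum of $Z$ up to an independent exponential time of mean one. Then $P(J<x)\le g(x)\le P(J\le x)$.

We use three facts from \cite[Chapters III and VI]{Bertoin}. By the Wiener--Hopf factorization, the law of $J$ is a multiple of the potential measure of a killed subordinator, whose drift $\mathrm d$ is that of the descending ladder height process. If $\phi$ is the Laplace exponent of this subordinator, then the potential measure of $[0,x]$ is comparable to $1/\phi(1/x)$. Finally, $Z$ creeps downwards if and only if $\mathrm d>0$. Thus $g(x)$ is comparable to $1/\phi(1/x)$. Since $\phi(\lambda)/\lambda$ decreases to $\mathrm d$ as $\lambda\to\infty$, the first assertion follows.

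It remains to prove \eqref{position}. The same comparison gives $x\wedge1\le Cg(x)$. By the Markov property,
\[
\ee(X_\tau^+\wedge1)\le C\,\ee\bigl[g(x+Z_{T-t})\one_{\{T_x>T-t\}}\bigr]\le Ce^Tg(x)\le Cx .
\]
It\^o's formula gives $|\ee\tanh X_\tau|\le x+Cm(x,t)\le Cx$. Hence
\[
\ee\tanh X_\tau^-=\ee\tanh X_\tau^+-\ee\tanh X_\tau\le Cx,
\]
and \eqref{position} follows.
\end{proof}

\begin{exa}
Let $O=(0,\infty)$ and $\sigma=0$. Suppose that $Z$ has no Gaussian part and has L\'evy density $y^{-1-\gamma_+}$ for $y>0$ and $|y|^{-1-\gamma_-}$ for $y<0$, where $\gamma_\pm\in(0,2)$. By the scaling of its two stable components, A5) holds exactly when $\max\{\gamma_+,\gamma_-\}>1$. Evaluating \eqref{vigon}, we find that the statements of Theorem \ref{main} hold if and only if
\[
\gamma_+>\max\{1,\gamma_-\}.
\]
\end{exa}

The last example shows that Theorem \ref{main} cannot be obtained from a Bielecki norm or from an integrable gradient bound for the killed semigroup, even for Brownian motion.

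\begin{exa}\label{shells}
Let $X$ be Brownian motion in $\R^3$. Let $O$ be a bounded union of shells $\{r_n^2<|x-\xi_n|<r_n\}$, where $r_n=2^{-n}$, $n\ge1$, and the closed balls $\bar B(\xi_n,r_n)$ are disjoint. In the shell with radii $a=r^2$ and $r$, the untruncated exit time $\zeta$ has mean
\[
M(s)=\frac13\Bigl(a^2+ar+r^2-s^2-\frac{ar(a+r)}s\Bigr),\qquad s=|x-\xi_n| .
\]
We have $|M'|\le1$ on $[a,r]$. So \eqref{linear}, and hence A4), holds.

On the other hand, $M'(a)=(1+r-2r^2)/3\ge1/3$ and $M\le r^2$. The Markov property gives $\ee\zeta^2\le2r^2M(s)$. Consequently
\[
m_\kappa(x,0)\ge\ee\zeta-\Bigl(\frac\kappa2+\frac1T\Bigr)\ee\zeta^2\ge\bigl(1-(\kappa+2/T)r^2\bigr)M(s).
\]
Letting $s\downarrow a$ and then $n\to\infty$, we obtain
\begin{equation}\label{notsmall}
\|D_xG_\kappa1\|\ge1/3\qquad\text{for every }\kappa>0 .
\end{equation}
Take $H(p,u,x,t)=3u$ and two functions in $\cC$ which differ by $e^{\kappa(T-t)}$. By \eqref{notsmall}, $\cT$ is not a contraction in the norm $\|e_\kappa u\|+\|e_\kappa D_xu\|$ for any $\kappa$. Moreover, an integrable gradient bound for the killed semigroup would force $\|D_xG_\kappa1\|\to0$, so no such bound exists.
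\end{exa}

\section*{Appendix}
\setcounter{equation}{0}
\renewcommand{\theequation}{A.\arabic{equation}}

\subsection*{Probabilistic framework}
The filtration $(\mathcal F_s)$ satisfies the usual conditions, and $(W,Z)$ is a L\'evy process with respect to it. Under A1) the equations for $X$ and \eqref{drifted} have unique strong solutions, and $X$ is a strong Markov family. Expectations involving $\tau(x,t)$ are universally measurable in $(x,t)$, which suffices for our uses of the Markov property.

The process $Z$ cancels in the difference of two solutions. Doob's inequality and Gronwall's lemma therefore give
\begin{equation}\label{flow}
\ee\sup_{t\le s\le T}|X_s(x,t)-X_s(y,t)|^2\le C_0^2|x-y|^2 .
\end{equation}
It\^o's formula, applied to a smooth function with values in $[0,1]$ which is zero at $x$ and one outside $B(x,\eps)$, gives
\begin{equation}\label{short}
P\Bigl(\sup_{t\le s\le t+h}|X_s(x,t)-x|>\eps\Bigr)\le C_\eps h,
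\end{equation}
uniformly in $(x,t)$.

The processes $X$ and $Y$ have the same jumps as $Z$, so they are quasi-left continuous: if stopping times $\rho_n$ increase to $\rho\le T$, then $Y_{\rho_n}\to Y_\rho$ almost surely. It follows that the times $T\wedge\inf\{s\ge t\,|\,\dist(Y_s,O^c)<1/j\}$ increase to $\tau^Y$. The same holds with a stopping time $\rho\le\tau^Y$ in place of $t$. In particular, on $\{\tau(x,t)>r\}$ the path of $X(x,t)$ on $[t,r]$ almost surely stays at a positive distance from $O^c$. Together with \eqref{flow}, this gives
\begin{equation}\label{usc}
\limsup_{y\to x}P(\tau(y,t)\le r)\le P(\tau(x,t)\le r),\qquad r<T .
\end{equation}

\subsection*{Smoothing in the diffusion case}
Under A1) and (D), the transition density is the fundamental solution of $D_t+\mathcal L_t$. Its gradient in $x$ is continuous and bounded by
\[
C(s-t)^{-(d+1)/2}\exp\bigl(-|x-y|^2/(C(s-t))\bigr)
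\]
\cite[Chapters 1 and 9]{Friedman}. This gives A5).

For smooth $\sigma$ and $\varphi$, the Bismut--Elworthy--Li formula \cite{EL} reads
\[
D_xP_{t,s}\varphi(x)\cdot v=\frac1{s-t}\,\ee\Bigl[\varphi(X_s)\int_t^s\sigma^{-1}(X_r,r)(D_xX_r\,v)\cdot dW_r\Bigr].
\]
By the H\"older and Burkholder inequalities, it implies the estimate in A6) with $\delta=1/2$ and any $p\in(1,2)$. The constant depends only on $p$, $d$, $T$ and the constants in A1) and (D). Integrate this estimate along a segment. The integrated form is preserved under uniform approximation of $\sigma$ by mollification, and then under bounded pointwise limits in $\varphi$. Shrinking the segment and using the continuity of $P_{t,s}|\varphi|^p$, we get A6) in general.

\subsection*{Smoothing in the L\'evy case}
Write $P_h:=P_{0,h}$. Suppose that $P_h\varphi$ has Lipschitz constant at most $k(h)\|\varphi\|$ for all $h>0$ and all bounded Borel $\varphi$. The weak gradient of $P_{2\eps}\varphi$ is $P_\eps(\nabla P_\eps\varphi)$, which is bounded and Lipschitz. Hence $P_h\varphi$ and $D_xP_h\varphi=P_{h-2\eps}D_xP_{2\eps}\varphi$ are jointly continuous for $h>2\eps$. So the continuity required in A5) is automatic. The same hypothesis says that $Z_h$ has a density $p_h$ of bounded variation. As $p_h=p_{h/2}*p_{h/2}$, its gradient is a function, and $\|\nabla p_h\|_{L^1}\le d\,k(h)$. Conversely, one can take $k(h)=\|\nabla p_h\|_{L^1}$, which is nonincreasing.

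For A6) we use the following inequality of Bobkov \cite{Bobkov}. If $q\ge2$ is an integer and $g$ is the density of a sum of $q+1$ independent real random variables whose densities have total variations $v_1,\dots,v_{q+1}$, then
\[
\int_{\{g>0\}}|g'|^qg^{1-q}\le C_q\sum_{i=1}^{q+1}\prod_{j\ne i}v_j .
\]
Write $Z_h$ as a sum of $q+1$ independent increments over equal time intervals, and condition on all their coordinates except the first. The variations $v_i$ of the conditional densities are independent random variables, with $\ee v_i=\|\partial_1p_{h/(q+1)}\|_{L^1}$. Conditional integration by parts and H\"older's inequality, with $p=q/(q-1)$, give
\[
|\partial_1P_h\varphi|\le\bigl((q+1)C_q\bigr)^{1/q}\,\|\partial_1p_{h/(q+1)}\|_{L^1}\,(P_h|\varphi|^p)^{1/p}
\]
for $\varphi\in\cC_b^1$. The inequality extends to bounded Borel $\varphi$ by bounded pointwise limits. The other coordinates are treated in the same way. If $\|\nabla p_h\|_{L^1}=O(h^{-\delta})$ with $\delta<1$, then any integer $q>1/(1-\delta)$ yields A6).

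\end{document}
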